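# Finite Bases of Higher-Order Metarules for Bounded-Arity Horn Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tourret and Cropper proved that the dyadic 2-connected Horn clauses have no finite reduction under SLD-resolution, and asked how to overcome the resulting incompleteness of learning with metarules. We answer this question up to equivalence on finite databases, by letting invented predicates take relations as parameters. No function symbols, negation or ordering are used. Nine metarules with a single dyadic parameter express every Datalog program whose background and goal predicates are dyadic, and finitely many suffice for any bound on these arities. With set parameters, however many, no finite set of metarules expresses even the dyadic clauses. Among the simple types, individuals and sets are the only ones that fail. We also show that every finite basis needs $2^{k^{\Omega(1)}}$ clauses to express some clauses with $k$ variables.

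## 1 Introduction

A long clause can often be replaced by several short ones that communicate through auxiliary, or *invented*, predicates. For instance, any composition of dyadic relations can be defined by repeated use of the first of these two templates:

$$
\begin{aligned}
C_1 &= P_0(x_1,x_2)\leftarrow P_1(x_1,x_3),P_2(x_3,x_2)\\
C_2 &= P_0(x_1,x_2)\leftarrow P_1(x_1,x_3),P_2(x_1,x_4),P_3(x_2,x_3),P_4(x_2,x_4),P_5(x_3,x_4)
\end{aligned}
$$

Tourret and Cropper [20] showed that $C_2$ is not the resolvent of two shorter dyadic 2-connected clauses, and that there are arbitrarily long clauses with this property. The obstacle is that an invented predicate can only pass on as many variables as it has arguments.

We study what changes when an argument may be a relation. Consider the program:

$$
\begin{aligned}
\mathit{add}(L,x,y,u,v)&\leftarrow L(u,v)\\
\mathit{add}(L,x,y,u,v)&\leftarrow u=x,\ v=y
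\end{aligned}
$$

The partial application $\mathit{add}(L,x,y)$ denotes $L\cup\{(x,y)\}$. One argument can therefore collect the values of many variables as a path. This does not yet remove the obstacle, because values may repeat. The sequences $(a,b,a)$ and $(b,a,b)$ give the same relation, and a definite program cannot test that two values differ.

We show that this difficulty can be overcome, so that a fixed finite set of templates is complete. We also show that no method can succeed when only individuals and sets are passed.

### 1.1 Motivation

In Inductive Logic Programming (ILP), such templates are called *metarules*. A meta-interpretive learner [15] receives finitely many of them and searches among the programs made of their instances, inventing predicates when necessary. A relation that none of these programs defines cannot be learned exactly, whatever the examples.

The question behind [10, 11, 20] is whether some finite set of metarules is sufficient for a whole fragment, in particular the dyadic one. After proving their negative result, Tourret and Cropper pose the challenge of overcoming it and suggest triadic pivots as a possible remedy. They also leave the triadic fragment open.

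For a learner it is enough to find a program equivalent to the target. We therefore ask which kinds of invented predicates make a finite set of metarules complete up to equivalence. Raising their arity never does. Triadic predicates with one additional relation argument do.

### 1.2 Contributions

All programs below are definite and function-free, and equivalence means equivalence on all finite databases.

- We state the finite basis problem, which relaxes derivation reduction (Sect. 3).
- We give nine metarules with one dyadic parameter that express all Datalog programs with dyadic background and goal predicates. For arities up to $a$, we give $2a+9$ metarules (Sect. 4).
- We prove that no finite set of metarules with individual and set arguments expresses all dyadic 2-connected clauses, even with recursion and unlimited predicate invention. As a by-product, we settle the SLD-reducibility questions left open in [20] for every arity (Sect. 5).
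- We determine, for all simple types, when a finite basis exists (Sect. 6).
- We prove that every finite basis needs $2^{k^{\Omega(1)}}$ clauses for some $k$-variable clauses. Polynomial size becomes possible when inequality is available and the database has at least $k$ elements (Sect. 7).

## 2 Related Work

**Reduction of Metarules.** Cropper and Muggleton [10] reduced sets of metarules under entailment. Derivation reduction was studied in [20], our starting point, and in [11], which covers further fragments. In these works all predicates take individuals as arguments. We vary the types of the arguments, and our negative result covers all equivalent programs, including those that do not come from derivations.

**Bounded-Variable Logics.** The existential pebble game shows that no fixed number of individual variables suffices for all conjunctive queries in Datalog [12, 14]. Our negative result is therefore known when there are no parameters. Similarly, finitely many additional logical operations do not give the calculus of relations the power of first-order logic [19]; see [13] for generalised quantifiers on finite structures. Pebble arguments do not directly apply to set parameters, because one set can record something about every variable of a clause.

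**Pairing and Schemas.** With function symbols or a pairing relation, tuples can be packed into individuals and very small fragments become universal [15, 19]. Predicate functors [16] give finitely many schemas, but these range over unboundedly many arities. Our metarules have fixed types and use only the elements of the database.

**Higher-Order Datalog.** We use the extensional language of Wadge [22], in the function-free form of Charalambidis et al. [8]. Its expressive power has been characterised on ordered databases [8] and in the presence of negation [7]. Our question concerns finitely many clause shapes, with neither order nor negation. Higher-order definitions already serve as background knowledge in ILP [9], where metarules pass predicate symbols to them. Our basis passes partial applications, which may capture individuals.

**Origins of the Techniques.** Rudolph and Thomazo [18] and Bourgaux et al. [6] branch over possible equalities and orders, and use the fact that wrong branches are harmless for homomorphism-closed queries. Section 4 applies this idea to the storage of variables. Section 5 starts from parity constraints on expanders and their standard local consistency argument [2, 3, 21]. Its random choice of a geometric scale resembles the random thresholds of Razborov's pigeon filter lemma [17]. Section 7 passes through monotone circuits, as Berkholz and Chen [4] do for first-order bounded-variable fragments.

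## 3 Problem Statement

### 3.1 Preliminaries

An *argument type* is either $\iota$, the type of individuals, or a non-empty tuple $(\tau_1,\dots,\tau_m)$ of argument types. Thus $(\iota)$ is the type of sets and $(\iota,\iota)$ is that of dyadic relations. Every variable has an argument type. A variable whose type is not $\iota$ is a *parameter*. Every predicate symbol has a possibly empty tuple of argument types.

A *term* is a variable, a predicate symbol, or a partial application $F(t_1,\dots,t_j)$. Here $F$ is a variable or symbol of type $(\tau_1,\dots,\tau_m)$, $j<m$, and $t_i$ is a term of type $\tau_i$. The result has type $(\tau_{j+1},\dots,\tau_m)$. An *atom* is a full application or an equation between individual variables.

A *clause* has a head $p(z_1,\dots,z_m)$, where $p$ is a predicate symbol and the $z_i$ are distinct variables, and a finite body of atoms. Variables that occur only in the body have type $\iota$. There are no individual constants. A *program* is a finite set of clauses with a *goal* predicate. The *background* predicates never occur in heads. Goal and background predicates have only individual arguments. A *Datalog* program is one in which all predicates have only individual arguments.

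A *database* is a finite non-empty set with a relation for each background predicate. A value of type $\iota$ is an element of this set. A value of type $(\tau_1,\dots,\tau_m)$ is a set of tuples of values that is closed under enlarging the non-individual components. A partial application denotes the set of tuples that complete it.

At *stage* $0$, all predicates other than the background ones are empty. Stage $n+1$ adds the head of every clause under every valuation that makes its body true at stage $n$. This operation is monotone, and the stages converge to the least model [8]. Two programs are *equivalent* if they give the same goal relation on every database.

### 3.2 Finite Bases

A *metarule* is a clause with typed placeholders instead of predicate symbols. A program is *built from* a set $M$ of metarules if each of its clauses is obtained from a member of $M$ by replacing placeholders with symbols of the same types. Any number of symbols may be invented, and recursion is allowed.

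Let $\Theta$ be a set of argument types that contains $\iota$ and contains the components of each of its tuples. We call such a set *closed*. A metarule or program is *over* $\Theta$ if all the arguments of its predicates have types in $\Theta$.

**Definition 1 (Basis).** A set $M$ of metarules is a *basis* of a class of programs if every program in the class is equivalent to a program built from $M$. The *finite basis problem* asks whether the class has a finite basis over a given $\Theta$.

We consider two families of fragments.

- $\mathcal D_a$ contains the Datalog programs whose background and goal predicates have arity at most $a$. Their other predicates may have any arity.
- $\mathcal H^{2c}_{a,b}$, from [20], contains the connected definite clauses with individual arguments, arity at most $a$ and at most $b$ body literals, in which every variable occurs in at least two literals. The value $\infty$ removes a bound.

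We read a clause as a one-clause program, so that $\mathcal H^{2c}_{a,\infty}\subseteq\mathcal D_a$. As in [20], SLD-resolution does not merge literals.

**Proposition 2 (From Derivations to Programs).** For every finite set $T$ of definite clause templates with individual arguments, there is a finite set $M$ over $\{\iota\}$ with the following property. Every clause with pairwise distinct predicates that is SLD-derivable from $T$ is equivalent to a program built from $M$.

*Proof.* To obtain $M$, give each literal in $T$ its own placeholder, and replace repeated head variables by equations. Given a derivation, instantiate each use of a template separately, with a fresh symbol for each pivot. The resulting program is non-recursive, has one clause for each defined predicate, and unfolds to the derived clause. ∎

## 4 The Fragment $\mathcal D_a$ Has a Finite Basis

### 4.1 The Metarules

When background and goal predicates are all dyadic, the basis is as follows. Here $L$ is a dyadic parameter, and $P,Q,R,E,G$ are placeholders.

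$$
\begin{array}{lrcl}
\text{(in)} & P(L,x,y,z)&\leftarrow& E(x,y)\\
\text{(get)} & P(L,x,y,z)&\leftarrow& L(x,y)\\
\text{(eq)} & P(L,x,y,z)&\leftarrow& x=y\\
\text{(and)} & P(L,x,y,z)&\leftarrow& Q(L,x,y,z),\ R(L,x,y,z)\\
\text{(swap)} & P(L,x,y,z)&\leftarrow& Q(L,y,x,z)\\
\text{(rot)} & P(L,x,y,z)&\leftarrow& Q(L,y,z,x)\\
\text{(ex)} & P(L,x,y,z)&\leftarrow& Q(L,w,y,z)\\
\text{(put)} & P(L,x,y,z)&\leftarrow& Q(R(L,x),x,y,z)\\
\text{(out)} & G(x,y)&\leftarrow& Q(E,x,y,z)
\end{array}
$$

For general $a$, let $t=\max(a,3)$ and replace $x,y,z$ by $\bar x=x_1,\dots,x_t$. Then (swap) exchanges the first two variables, (rot) rotates all of them, (ex) replaces the first, and (put) passes $R(L,x_1,\dots,x_{t-2})$. For each $0\le j\le a$ we take one version of (in), with body $E(x_1,\dots,x_j)$, and one of (out), with head $G(x_1,\dots,x_j)$. We denote this set of $2a+9$ metarules by $M_a$.

It is convenient to describe programs by *formulas* in the variables $x_1,\dots,x_t$:

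$$
\varphi::= E(y_1,\dots,y_j)\mid L(y,z)\mid y=z\mid q\mid\top\mid\bot\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists y\,\varphi\mid\varphi[L:=\{(u,v):\psi\}].
$$

The variables within an atom are distinct, $u$ and $v$ are distinct, and $E$ is a background predicate. In the last construct, $\psi$ is a formula. The relation $\{(u,v):\psi\}$ is computed from the current $L$ and the current values of the other variables, and $\varphi$ is then evaluated with this relation as $L$.

An *unknown* $q$ stands for a monotone Boolean function of $L$. A *system* consists of one equation $q\equiv\varphi_q$ for each of finitely many unknowns, where $\varphi_q$ has no free individual variables. Its least solution is reached in stages, starting from false.

**Proposition 3 (Compilation).** Let $\gamma$ be a formula with free variables among $x_1,\dots,x_j$, where $j\le a$, whose unknowns are defined by a system. Some program built from $M_a$ has as its goal relation the relation defined by $\gamma$ for $L=\emptyset$ under the least solution. For fixed $a$, it has a constant number of clauses per subformula.

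*Proof.* For each subformula $\varphi$ we invent a predicate $p_\varphi$ such that $p_\varphi(L,\bar x)$ expresses $\varphi$. A transposition of neighbours and a rotation generate all permutations, so chains of (swap) and (rot) reorder $\bar x$ arbitrarily.

Up to such reordering, atoms are given by (in), (get) and (eq), conjunction by (and), quantification by (ex), and the change of $L$ by (put). An instance of (and) with two equal body atoms copies one predicate into another. A disjunction uses two copying clauses, and $p_q$ copies $p_{\varphi_q}$. The predicate $p_\bot$ has no clauses, and $\top$ is $\exists x_1\,(x_1=x_2)$.

Every recursive dependency passes through some $p_q$. Eliminating the other predicates leaves exactly the equations of the system, so the least model gives its least solution. Finally, (out) calls $p_\gamma$ on a dyadic symbol that has no clauses. ∎

### 4.2 Path Encoding

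Let $W$ be a finite set, which will consist of variables of a Datalog clause. A *pattern* on $W$ is a surjection $\pi:W\to\{1,\dots,d\}$ for some $d$. It represents an assumption about which variables have equal values. The empty set has one pattern, with $d=0$.

**Definition 4 (Path Encoding).** Let $Y=(Y_w)_{w\in W}$ be a family of sets of individuals, and let $Z_i=\bigcup_{\pi(w)=i}Y_w$. We define

$$
\mathrm{code}_\pi(Y)=
\begin{cases}
Z_1\times Z_1&\text{if } d=1,\\
\bigcup_{1\le i<d}Z_i\times Z_{i+1}&\text{otherwise.}
\end{cases}
$$

Conversely, let $L$ be a dyadic relation. For $d\ge2$, let $X^\pi_w(L)$ be the set of elements that occur in position $\pi(w)$ of a sequence $c_1,\dots,c_d$ with $L(c_i,c_{i+1})$ for all $i<d$. For $d=1$, let it be the set of elements that have an $L$-successor.

For an assignment $s$ of individuals to $W$, the pair $(\pi,L)$ *covers* $s$ if $s(w)\in X^\pi_w(L)$ for all $w$. It *determines* $s$ if $X^\pi_w(L)=\{s(w)\}$ for all $w$.

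**Proposition 5 (Storage).**

(a) If $s(w)\in Y_w$ for all $w$, then $(\pi,\mathrm{code}_\pi(Y))$ covers $s$ for *every* pattern $\pi$.

(b) If $Y_w=\{s(w)\}$ for all $w$, then $(\pi,\mathrm{code}_\pi(Y))$ determines $s$ for *some* pattern $\pi$.

*Proof.* In (a), every $Z_i$ is non-empty. Any choice of one element from each $Z_i$ is a walk in the code, so $s(w)$ occurs in position $\pi(w)$ of such a walk. If $d=1$, then $s(w)$ is its own successor.

For (b), choose $\pi$ such that $\pi(w)=\pi(w')$ exactly when $s(w)=s(w')$. The $Z_i$ are then distinct singletons. For $d\ge 2$ the code is a simple directed path on $d$ elements, which has only one walk with $d$ entries. For $d=1$ it is a single loop. For $d=0$ both claims are vacuous. ∎

**Example 6.** Suppose three variables have the values $a,b,a$, with $a\ne b$. The pattern $(1,2,3)$ gives the code $\{(a,b),(b,a)\}$, from which every variable is read as $\{a,b\}$. The pattern $(1,2,1)$ gives $\{(a,b)\}$, from which every variable is read exactly.

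A wrong pattern only makes a definite condition easier to satisfy. We can therefore require the condition under all patterns, without knowing which one is right.

Both directions of the encoding can be written as formulas. Let $\mathit{Out}_0(y)=\top$ and $\mathit{Out}_{i+1}(y)=\exists z\,(L(y,z)\wedge \mathit{Out}_i(z))$, using two variables alternately. Define $\mathit{In}_i$ in the same way with $L$ reversed. Then $X^\pi_w$ is defined by $\mathit{In}_{\pi(w)-1}\wedge\mathit{Out}_{d-\pi(w)}$, or by $\mathit{Out}_1$ if $d=1$.

Now suppose that each set in $Y$ is one of these, or is the singleton $\{x\}$ for one fixed variable $x$. Then $\mathrm{code}_\pi(Y)$ has the form $\{(u,v):\psi\}$, and three variables $x,u,v$ suffice. For a family $\varphi=(\varphi^\pi)$ of formulas indexed by the patterns on $W$, we may thus define the formula

$$
\mathrm{Store}(Y,\varphi)=\bigwedge_{\pi}\varphi^\pi[L:=\mathrm{code}_\pi(Y)].
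$$

### 4.3 Completeness of $M_a$

**Theorem 7 (Finite Basis).** $M_a$ is a basis of $\mathcal D_a$. The nine displayed metarules suffice when the background and goal predicates are all dyadic. For fixed $a$, a program with $N$ literals, in which $k\ge2$ bounds the arities and the number of variables per clause, is expressed with $N\cdot2^{O(k\log k)}$ clauses.

*Proof.* Let $\Pi\in\mathcal D_a$. Rename variables so that all clauses for a non-background predicate $q$ of arity $j$ have the head $q(w_1,\dots,w_j)$. Let $\theta_q$ be the disjunction of their bodies, with the other variables existentially quantified. Introduce an unknown $q^\pi$ for each pattern $\pi$ on $\{w_1,\dots,w_j\}$.

Let $\theta$ be a subformula of some $\theta_q$. Let $W$ consist of the head variables and the variables quantified above $\theta$. For each pattern $\pi$ on $W$, we define a formula $\theta^\pi$ without free individual variables. The translation commutes with $\top,\bot,\wedge,\vee$, and the remaining cases are:

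$$
\begin{aligned}
E(y_1,\dots,y_j)^\pi&=\exists x_1\cdots\exists x_j\,\Big(E(x_1,\dots,x_j)\wedge\bigwedge_i X^\pi_{y_i}(x_i)\Big),\\
(y=y')^\pi&=\exists x_1\,\big(X^\pi_y(x_1)\wedge X^\pi_{y'}(x_1)\big),\\
q(y_1,\dots,y_j)^\pi&=\mathrm{Store}\big((w_i\mapsto X^\pi_{y_i})_{i\le j},\ q\big),\\
(\exists w\,\theta)^\pi&=\exists x_1\,\mathrm{Store}\big(X^\pi+(w\mapsto\{x_1\}),\ \theta\big).
\end{aligned}
$$

Here $X^\pi+(w\mapsto\{x_1\})$ extends the family $(X^\pi_y)_{y\in W}$ by one set. The second argument of Store is the family of all unknowns for $q$, or of all translations of $\theta$. The system consists of the equations $q^\pi\equiv\theta_q^\pi$.

Fix a database, and evaluate $\Pi$ and the system at the same stage $n$. We claim that, for all $\theta$, $s$, $\pi$ and $L$:

1. If $(\pi,L)$ covers $s$ and $s$ satisfies $\theta$, then $\theta^\pi$ holds for $L$.
2. If $(\pi,L)$ determines $s$ and $\theta^\pi$ holds for $L$, then $s$ satisfies $\theta$.

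We use induction on $n$, and within it induction on $\theta$. First note that both implications hold between $q(w_1,\dots,w_j)$ and the unknown $q^\pi$. At stage $0$ both are false, and at a later stage this is the claim for $\theta_q$ at the preceding stage.

For a background atom or an equation, the values of $s$ are witnesses in (1) and are the only possible witnesses in (2). The connectives are immediate.

For an atom $q(y_1,\dots,y_j)$, put $s'(w_i)=s(y_i)$. In (1), Prop. 5(a) shows that every conjunct of Store is evaluated on a pair that covers $s'$, so every conjunct holds. In (2), Prop. 5(b) gives one conjunct that is evaluated on a pair that determines $s'$. This conjunct holds, so $s'$ satisfies $q(w_1,\dots,w_j)$.

For $\exists w\,\theta$ in (1), give $x_1$ the value of a witness $c$ for $w$, and apply Prop. 5(a) to $s[w\mapsto c]$. In (2), take a value $c$ of $x_1$ for which Store holds, and apply Prop. 5(b) to $s[w\mapsto c]$. In both cases the induction hypothesis for $\theta$ finishes the argument. This proves the claim, and it carries over to the limit of the stages.

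It remains to store the arguments of the goal $g$, of arity $j\le a$. We do so one at a time. Let $\gamma_j^\pi=g^\pi$. For $i=j,\dots,1$ and each pattern $\pi$ on $\{w_1,\dots,w_{i-1}\}$, let

$$
\gamma_{i-1}^\pi=\mathrm{Store}\big(X^\pi+(w_i\mapsto\{x_i\}),\ \gamma_i\big).
$$

The family $\gamma_0$ has a single member $\gamma$, and the empty pattern covers and determines the empty assignment. If $g(x_1,\dots,x_j)$ holds in $\Pi$, then Prop. 5(a) at each level, followed by (1), shows that $\gamma$ holds. If $\gamma$ holds, then Prop. 5(b) at each level, followed by (2), shows that $g(x_1,\dots,x_j)$ holds.

Proposition 3 now gives the program. It uses (in) and (out) only at the arities of the background and goal predicates. For the size, each subformula of $\Pi$ is translated for at most $k^k$ patterns. Each Store has at most $k^k$ conjuncts, and each code has size polynomial in $k$. ∎

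If all the predicates of $\Pi$ have arity at most $a$, we can also translate each clause separately, reading its body predicates through (in). Each such translation is non-recursive, and its parameter relates at most $k$ elements. The resulting program can then still be evaluated in time polynomial in the database.

## 5 The Fragment $\mathcal H^{2c}_{2,\infty}$ Has No Finite Basis over Sets

We now restrict parameters to sets. These are already powerful. For example, one set can hold the common neighbours of the vertices chosen so far, which allows finitely many metarules to detect cliques of every size.

Our counterexample consists of locally consistent parity constraints. We represent their values so that a fixed number of sets can restrict only a small fraction of the variables, unless it excludes every value of some variable.

### 5.1 Parity Clauses

There is a constant $\eta>0$ for which there are arbitrarily large simple 3-regular graphs $G$ with the following property: if $G$ has $n$ vertices, every set $S$ of at most $n/2$ vertices has at least $\eta|S|$ outgoing edges [5]. Such a graph is connected. Let $V$ be its vertex set, and fix $0<\varepsilon<\eta/(3+\eta)$.

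If $Z\subseteq V$ and $|Z|\le\varepsilon n$, then $G-Z$ has a *large component*, meaning one with more than $n/2$ vertices. Otherwise, counting the edges that leave the components would give $3|Z|\ge\eta(n-|Z|)$.

Orient the edges arbitrarily and choose one edge $e_0=(v_1,v_2)$. Taking the vertices as variables, define

$$
C_G=\quad P_{e_0}(v_1,v_2)\leftarrow\bigwedge_{e=(v,w)\neq e_0}P_e(v,w).
$$

This clause is in $\mathcal H^{2c}_{2,\infty}$. Its predicates are distinct, and each variable occurs exactly three times.

Fix $\chi:V\to\mathbb F_2$ with sum $1$. Let $\Sigma_v$ consist of the four labellings of the edges at $v$ by elements of $\mathbb F_2$ whose sum is $\chi(v)$. It is impossible to choose a member of every $\Sigma_v$ so that neighbours agree on their common edge. Indeed, the sum over all vertices would count each label twice and also equal $1$.

For a labelling of all the edges, a *defect* is a vertex $v$ at which the labels do not sum to $\chi(v)$.

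**Definition 8 (State).** Let $|Z|\le\varepsilon n$. Take a labelling of all the edges with exactly one defect, lying in the large component of $G-Z$. The map $\alpha$ that sends each $v\in Z$ to the induced member of $\Sigma_v$ is a *state* with domain $Z$.

**Proposition 9 (Local Consistency).** The empty map is a state, and restrictions of states are states. A state extends to a state on any larger domain of size at most $\varepsilon n$. Neighbours in the domain of a state agree on their common edge.

*Proof.* Flipping the labels along a path changes the parity only at its two ends. The zero labelling has an odd number of defects, and flips remove them in pairs until one is left. So the empty map is a state.

If $Z\subseteq Z'$ and $|Z'|\le\varepsilon n$, the large component of $G-Z'$ lies inside that of $G-Z$. This gives the claim about restrictions. To extend a state from $Z$ to $Z'$, move its defect into the large component of $G-Z'$ along a path in $G-Z$. No edge at $Z$ changes. The last claim holds because a state comes from a single labelling. ∎

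### 5.2 Hiding Values from Sets

Let $\Sigma$ have four elements and let $h$ be a partial map from a set $U$ to $\Sigma$. A set $T\subseteq U$ *splits* $h$ if the image $h(T)$ is neither $\emptyset$ nor $\Sigma$.

**Proposition 10 (Few Splits).** For every $\delta>0$ there is a finite set $U$ with the following property. For all sufficiently large $n$, there are partial maps $h_1,\dots,h_n$ from $U$ onto $\Sigma$ such that each $T\subseteq U$ splits at most $\delta n$ of them.

*Proof.* Choose an integer $J\ge32/\delta$ and let $|U|=4\cdot2^J$. We draw a map $h$ at random. First choose $j$ uniformly in $\{1,\dots,J\}$ and put $m=2^j$. Then choose uniformly four disjoint subsets of $U$ of size $m$, and make them the preimages of the four values.

The empty set splits nothing, so fix $T$ with density $p=|T|/|U|>0$. For given $j$, the union bound yields

$$
\Pr[h(T)\neq\emptyset]\le4mp,\qquad
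\Pr[h(T)\ne\Sigma]\le4(1-p)^m\le\frac{4}{mp}.
$$

Therefore

$$
\Pr[T\text{ splits }h]\le\frac4J\sum_{j=1}^J\min\Big(2^jp,\frac1{2^jp}\Big)\le\frac{16}J\le\frac\delta2,
$$

since the sum consists of two geometric series, each with total at most $2$.

Draw $n$ maps independently. By the law of large numbers, the probability that $T$ splits more than $\delta n$ of them tends to $0$. The number of sets $T$ does not depend on $n$, so for large $n$ some choice works for all of them. ∎

Fix an integer $r\ge2$ and put $\delta=\varepsilon/2^{r+1}$. Choose $G$ with $n\ge2/\varepsilon$ large enough for Prop. 10. Identifying each $\Sigma_v$ with $\Sigma$, we obtain a partial map $h_v$ from $U$ onto $\Sigma_v$ for each $v\in V$.

We define two databases, $A$ on $V$ and $B$ on $U$. For each edge $e=(v,w)$, let

$$
P_e^A=\{(v,w)\},\qquad
P_e^B=\{(u,u') : h_v(u),\ h_w(u')\text{ are defined and agree on }e\}.
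$$

The relations with $e\ne e_0$ are the background relations. Those for $e_0$ are used only in the proof.

**Definition 11 (Good Position).** A *position* $\mathbf p$ is a finite set of pairs $(S,T)$ with $S\subseteq V$ and $T\subseteq U$. We write $(v,u)$ for the pair $(\{v\},\{u\})$, and $+$ for the addition of a pair. Let

$$
\ell_{\mathbf p}(v)=\bigcap\{T:(S,T)\in\mathbf p,\ v\in S\},\qquad \Lambda_{\mathbf p}(v)=h_v(\ell_{\mathbf p}(v)),
$$

where the empty intersection is $U$. A state $\alpha$ *supports* $\mathbf p$ if $\alpha(v)\in\Lambda_{\mathbf p}(v)$ on its domain and $\Lambda_{\mathbf p}(v)=\Sigma_v$ everywhere else. A position is *good* if some state supports it.

A pair records the values of one argument in $A$ and in $B$. The empty position is good because every $h_v$ is onto.

**Proposition 12 (Good Positions).** Let $\mathbf p$ be good.

(a) Every subset of $\mathbf p$ is good.

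(b) If $(v,u),(S,T)\in\mathbf p$ and $v\in S$, then $u\in T$. If $(v,u),(w,u')\in\mathbf p$ and $e=(v,w)$ is an edge, then $(u,u')\in P_e^B$.

(c) If $|\mathbf p|\le r$, then for each $v\in V$ there is $u\in U$ such that $\mathbf p+(v,u)$ is good.

(d) Let $|\mathbf p|<r$, $S\subseteq V$ and $T\subseteq U$. Suppose that $u\in T$ whenever $v\in S$ and $\mathbf p+(v,u)$ is good. Then $\mathbf p+(S,T)$ is good.

*Proof.* Removing pairs can only enlarge the sets $\Lambda(v)$, which proves (a).

No $\Lambda_{\mathbf p}(v)$ is empty. So if $(v,u)\in\mathbf p$, then $\ell_{\mathbf p}(v)=\{u\}$ and $\Lambda_{\mathbf p}(v)=\{h_v(u)\}$. Every supporting state therefore has $v$ in its domain, with value $h_v(u)$. Both parts of (b) follow.

For any position $\mathbf q$, let $Z(\mathbf q)$ be the set of vertices $v$ such that $\ell_{\mathbf q}(v)$ splits $h_v$. If $|\mathbf q|\le r$, there are at most $2^r$ different sets $\ell_{\mathbf q}(v)$, and hence

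$$
|Z(\mathbf q)|\le2^r\delta n\le\varepsilon n-1. \tag{$*$}
$$

Two further facts follow from the definition of support.

(i) The domain of a state that supports $\mathbf p$ contains $Z(\mathbf p)$. Its restriction to $Z(\mathbf p)$ still supports $\mathbf p$, and so does every state that extends this restriction.

(ii) If $\alpha$ supports $\mathbf p$ and $v$ is in its domain, there is $u\in\ell_{\mathbf p}(v)$ with $h_v(u)=\alpha(v)$. For this $u$, the state $\alpha$ also supports $\mathbf p+(v,u)$.

For (c), take a supporting state with domain $Z(\mathbf p)$. By $(*)$ and Prop. 9 it extends to $v$. Now apply (i) and (ii).

For (d), let $\mathbf q=\mathbf p+(S,T)$. For $v\in S$, part (c) gives $u$ such that $\mathbf p+(v,u)$ is good. Then $u\in\ell_{\mathbf p}(v)\cap T$ and $h_v(u)$ is defined. For $v\notin S$ we have $\Lambda_{\mathbf q}(v)=\Lambda_{\mathbf p}(v)$. So no $\Lambda_{\mathbf q}(v)$ is empty. It follows that $Z(\mathbf p)\subseteq Z(\mathbf q)$, and that $\Lambda_{\mathbf q}(v)=\Sigma_v$ outside $Z(\mathbf q)$.

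By $(*)$, Prop. 9 and (i), some state $\alpha$ with domain $Z(\mathbf q)$ supports $\mathbf p$. We check that it supports $\mathbf q$. Let $v\in Z(\mathbf q)$. If $v\notin S$, then $\alpha(v)\in\Lambda_{\mathbf p}(v)=\Lambda_{\mathbf q}(v)$. If $v\in S$, take $u$ as in (ii). The position $\mathbf p+(v,u)$ is good, so $u\in T$ and $\alpha(v)=h_v(u)\in\Lambda_{\mathbf q}(v)$. ∎

### 5.3 Incompleteness of Set Parameters

The *depth* of an atom or term is $0$ if all its arguments are variables. Otherwise it is one more than the greatest depth of its non-variable arguments.

**Theorem 13 (No Finite Basis over Sets).** For every finite set $M$ of metarules over $\{\iota,(\iota)\}$, some clause $C_G\in\mathcal H^{2c}_{2,\infty}$ is not equivalent to any program built from $M$.

*Proof.* Let $b\ge2$ bound the number of variables of each metarule, the number of arguments of each predicate, and the depth of each atom. Construct $G$, $A$ and $B$ for $r=3b$. Let $\Pi$ be built from $M$, with the body predicates of $C_G$ as its background predicates.

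Two tuples of values of the same types, one in $A$ and one in $B$, form a position by pairing their components. The same applies to two valuations of the same variables. Call interpretations $I$ on $A$ and $I'$ on $B$ *compatible* if the following holds for every predicate $p$: whenever $\bar c\in I(p)$ and $\bar c,\bar c'$ form a good position, $\bar c'\in I'(p)$.

*Claim.* Let $I,I'$ be compatible, and let $\sigma,\sigma'$ be valuations of $m$ variables that form a good position $\mathbf p$. Let $\varphi$ be an atom in these variables, of depth $d$, with $m+d\le2b$. If $\varphi$ holds under $I,\sigma$, then it holds under $I',\sigma'$.

We prove the claim by induction on $d$. For an equation, and for an atom $Y(x)$ where $Y$ is a parameter, it follows from Prop. 12(b).

Otherwise $\varphi=p(t_1,\dots,t_j)$ for a predicate symbol $p$. We add to $\mathbf p$ the pair of values of each $t_i$ in turn, and show that the position stays good. Before each addition it has at most $m+j-1<r$ pairs.

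If $t_i$ is a variable, its pair is already present. If not, $t_i$ has type $(\iota)$. Let $S$ and $T$ be its values in $A$ and $B$. Suppose that $v\in S$ and that adding $(v,u)$ to the current position gives a good position. By Prop. 12(a), $\mathbf p+(v,u)$ is good. Extend $\sigma$ and $\sigma'$ by sending a fresh variable $z$ to $v$ and $u$. The atom obtained by applying $t_i$ to $z$ has depth at most $d-1$ and holds in $A$. By induction it holds in $B$, which means that $u\in T$. So Prop. 12(d) allows us to add $(S,T)$.

After the last addition, Prop. 12(a) shows that the two tuples of arguments form a good position. Compatibility then proves the claim.

We next show that the stages of $\Pi$ on $A$ and $B$ are compatible. At stage $0$ this is Prop. 12(b). Suppose that a clause adds $\bar c$ to $p$ in $A$, and that $\bar c,\bar c'$ form a good position. The remaining variables of the clause are individuals. Take their witnessing values in $A$, and choose values in $B$ one at a time by Prop. 12(c). The two valuations form a good position, so by the claim the body holds in $B$. Thus the clause adds $\bar c'$ to $p$. It follows that the least models are compatible.

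Assume now that $\Pi$ is equivalent to $C_G$. Its goal holds of $(v_1,v_2)$ in $A$. By Prop. 12(c), there are $u_1,u_2$ such that $\{(v_1,u_1),(v_2,u_2)\}$ is good. The goal therefore holds of $(u_1,u_2)$ in $B$. Hence some $f:V\to U$, with $f(v_1)=u_1$ and $f(v_2)=u_2$, satisfies the body of $C_G$ in $B$. By Prop. 12(b), we also have $(u_1,u_2)\in P^B_{e_0}$. The values $h_v(f(v))\in\Sigma_v$ then agree on every edge of $G$, which is impossible. ∎

The theorem also answers the questions of [20] about SLD-resolution with higher arities. This consequence only needs the case without parameters.

**Corollary 14 (No Reduction Cores).** No finite $T\subseteq\mathcal H^{2c}_{\infty,\infty}$ derives all of $\mathcal H^{2c}_{2,\infty}$ by SLD-resolution, even modulo unification of variables that merges no literals. In particular, for $a\ge2$ and finite $b$, the fragment $\mathcal H^{2c}_{a,\infty}$ is not SLD-reducible to $\mathcal H^{2c}_{a,b}$.

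*Proof.* Take $M$ from Prop. 2 and $C_G$ from Th. 13, and suppose that $T$ derives $C_G$ modulo unification. By lifting, the extra unifications can be postponed to the end. So $C_G$ is, literal by literal, an instance of a clause $C$ that is SLD-derivable from $T$.

Resolution preserves the property that every variable occurs in two literals. Indeed, a variable of the pivot is unified with a variable of the other premise, and each of the two has an occurrence outside the pivot. Identifying two variables of $C$ would therefore create a variable with at least four occurrences, and $C_G$ has none. The predicates of $C_G$ are distinct, so $C$ is a renaming of $C_G$. Proposition 2 now contradicts Th. 13. The last statement follows because $\mathcal H^{2c}_{a,b}$ is finite up to renaming. ∎

The case $a=3$, $b=4$ is the conjecture stated for SLD-resolution in [20, Sect. 7].

## 6 Extension to All Types

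The two preceding sections contain the critical cases of the general problem.

**Theorem 15 (Classification).** For a closed set $\Theta$ of argument types, the following are equivalent:

1. $\mathcal D_a$ has a finite basis over $\Theta$ for every $a$.
2. $\mathcal H^{2c}_{2,\infty}$ has a finite basis over $\Theta$.
3. $\Theta$ contains a type other than $\iota$ and $(\iota)$.

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Th. 13. Assume (3), and take a smallest such type $\tau$. Its components are $\iota$ or $(\iota)$. So either $\tau$ has at least two components, or $\tau=((\iota))$. In both cases we change how $L$ is represented in Sect. 4. In (out), the new parameters are initialised by symbols without clauses.

*Case 1: $\tau=(\tau_1,\dots,\tau_m)$ with $m\ge2$.* In a position of type $\iota$, let $\hat u$ be $u$, and let $u\in Y$ mean $u=Y$. In a position of type $(\iota)$, let $\hat u$ be the term $\mathit{one}(u)$, where $\mathit{one}(u,z)\leftarrow u=z$, and let $u\in Y$ mean $Y(u)$.

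Replace $L$ by a parameter $F$ of type $\tau$, and replace the body of (get) by $F(\hat x_1,\hat x_2,\dots,\hat x_2)$. In (put), pass $R'(F,\bar y)$, where $\bar y=x_1,\dots,x_{t-2}$ and

$$
R'(F,\bar y,Y_1,\dots,Y_m)\leftarrow R(F,\bar y,u,v),\ u\in Y_1,\ v\in Y_2.
$$

Then (get) reads exactly the relation stored by (put), and the proof of Th. 7 is unchanged.

*Case 2: $\tau=((\iota))$.* Here $(\iota)\in\Theta$. Replace $L$ by a parameter $F$ of type $\tau$ and three sets $K_0,K_1,K_2$. Two clauses define a predicate $\mathit{two}$ such that $\mathit{two}(u,v)$ denotes $\{u,v\}$. We read the parameters as the relation

$$
L(u,v)\iff F(\mathit{two}(u,v))\ \wedge\bigvee_{j\in\mathbb Z_3}\big(K_j(u)\wedge K_{j+1}(v)\big).
$$

Theorem 7 only stores relations of the form $\mathrm{code}_\pi(Y)$. To store one, let $F$ consist of the sets that contain both entries of some pair of the code. Let $K_j$ be the union of the sets $Z_i$ with $i\equiv j\pmod3$. If $d=1$, let all three sets be $Z_1$ instead.

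The code and these unions are defined by formulas. Each of the four values is therefore a partial application of a predicate defined by one further clause of bounded size, and the new (put) passes all four at once. Finitely many metarules suffice for this.

The relation read back always contains the code. If the $Z_i$ are distinct singletons, it equals the code: for $d\ge2$, the parameter $F$ gives the edges of the path and the residues give their directions, and for $d\le1$ the equality is immediate. The sets $X^\pi_w$ are monotone in $L$, so both parts of Prop. 5 still hold for the relation read back. The proof of Th. 7 uses no other property of the stored relations. ∎

## 7 Size of the Programs

The translation in Th. 7 is exponential in the number of variables per clause. We show that no choice of basis or types makes it polynomial. For $k\ge3$, consider the clause

$$
\mathit{All}_k=\quad P_0(x_1,x_2)\leftarrow\bigwedge_{1\le i<j\le k}P_{ij}(x_i,x_j),
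$$

which is in $\mathcal H^{2c}_{2,\infty}$. We use a theorem of Alon and Boppana [1]: for a suitable function $q=q(m)$, monotone circuits that decide whether a graph on $m$ vertices has a $q$-clique have size $2^{\Omega((m/\log m)^{1/3})}$.

**Theorem 16 (Size Lower Bound).** There is $c>0$ such that, for every finite set $M$ of metarules of any types and all sufficiently large $k$, every program built from $M$ and equivalent to $\mathit{All}_k$ has at least $2^{k^c}$ clauses.

*Proof.* Let the program have $s$ clauses, and consider databases on $\{0,1,2\}$. On this domain, each type in $M$ has a constant number of values. An interpretation of the program is thus described by $O(s)$ bits, one for each predicate and tuple of values. The contribution of a clause to the next stage is a monotone function of a constant number of these bits. Each stage is therefore computed from the previous one by a monotone circuit of size $O(s)$. The stages converge in $O(s)$ steps, so a monotone circuit of size $O(s^2)$ decides from the background facts whether the goal relation is non-empty.

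Given a graph on $m$ vertices, we choose the background relations as follows. For $i<j\le m$, the relation $P_{ij}$ contains $(0,0)$, $(0,1)$ and $(1,0)$, and it contains $(1,1)$ exactly when $ij$ is an edge. The condition $x_1+\dots+x_m\ge q$ is expressed by a 3-CNF of polynomial size with auxiliary variables. For each of its clauses we use a further variable, whose three values select a literal that must be true. This selection is enforced by fixed dyadic relations. All other relations $P_{ij}$ are full.

The construction needs $m^{O(1)}$ variables, so it fits into $\mathit{All}_k$ for some $m=k^{\Omega(1)}$. The goal relation is non-empty exactly when the graph has a $q$-clique, and each background fact is a constant or an edge variable. Hence $s^2\ge2^{\Omega((m/\log m)^{1/3})}$. ∎

The increase can be avoided under two additional assumptions.

**Proposition 17 (Polynomial Size with Inequality).** Suppose that $\neq$ is available as a background predicate. For each $a$ there is a finite set of metarules with two dyadic parameters that has the following property. For $\Pi\in\mathcal D_a$, with $N$ and $k$ as in Th. 7, some program built from it has $Nk^{O(1)}$ clauses and agrees with $\Pi$ on all databases with at least $k$ elements.

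*Proof.* Use the metarules of Sect. 4 with $t=a+3$ and a second parameter $K$, which has its own (get) and (put). The program first chooses distinct elements $c_1,\dots,c_k$ and stores their path in $K$. At each step it reads the earlier elements from $K$, checks that the new element differs from them, and stores the longer path. The elements are distinct, so they are read exactly. This takes $k^{O(1)}$ clauses, and $K$ is not changed afterwards.

Number the variables of each clause within $\{1,\dots,k\}$. Store a family $Y$ as $L=\bigcup_w\{c_w\}\times Y_w$, and read the variable $w$ as the set of $L$-successors of $c_w$. This encoding is always exact. The translation of Th. 7 therefore works with a single formula in place of each family indexed by patterns. ∎

Table 1 collects the results.

| Argument types | Finite basis of $\mathcal H^{2c}_{2,\infty}$ | Finite basis of $\mathcal D_a$, $a\ge2$ | Source |
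|---|---|---|---|
| individuals | no | no | follows from [12, 14] |
| individuals and sets | no | no | Th. 13 |
| individuals and one dyadic parameter | yes | yes, $2a+9$ metarules | Th. 7 |
| any other closed set of types | yes | yes | Th. 15 |

*Table 1. Existence of finite bases, up to equivalence on finite databases. The lower bound of Th. 16 applies to every positive entry.*

## 8 Conclusion

We have determined when finitely many definite, function-free, simply typed metarules express all Datalog programs with bounded background and goal arity. Individuals and sets are insufficient, however many of them are passed. Every other type is sufficient, and one dyadic parameter gives a basis of nine metarules for the dyadic case.

For ILP, this means that the incompleteness identified in [20] can be removed while keeping a fixed finite set of metarules and a finite domain. The learner must be able to invent predicates that take relations as arguments, and it must accept programs that are equivalent to the target without being derivations of it. Our results concern expressiveness and size. They do not provide an efficient search procedure.

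Two questions remain open. The first is whether set parameters suffice when inequality or negation is added, which Th. 13 does not cover. The second is the exact cost of a finite basis, which for dyadic clauses such as $\mathit{All}_k$ lies between $2^{k^{\Omega(1)}}$ and $2^{O(k\log k)}$ clauses.
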